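# Polynomial Time Learnability of Graph Pattern Languages of Bounded Clique-Width

Claude

*Autonomous unpublished manuscript*

**SUMMARY** A linear graph pattern is a vertex-labeled graph in which some vertices are variables that can be replaced, independently of each other, with graphs. Shoudai, Yoshimura, Suzuki, Uchida and Miyahara proved that, over an infinite alphabet, the languages of linear cograph patterns are polynomial time inductively inferable from positive data. Cographs are the graphs of clique-width at most 2. We extend their theorem to clique-width at most $k$, for every fixed $k$ and every nonempty alphabet. Firstly, we show that a learner for such patterns has to solve graph isomorphism restricted by lists. Secondly, we solve that problem in $n^{O(k)}$ time on graphs of rank-width at most $k$, which answers a question of Klavík, Knop and Zeman. Next, we compute minimally generalized patterns without relying on unused labels. Finally, we obtain an exact criterion. Over an infinite alphabet, the linear pattern languages of a hereditary graph class closed under substitution are polynomial time inductively inferable if and only if list isomorphism on the class is solvable in polynomial time.

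***key words:*** *graph pattern, clique-width, rank-width, list isomorphism, inductive inference, positive data*

## 1. Introduction

This paper concerns the identification of a graph pattern from the graphs that it generates. Some vertices of a pattern are variables. When a variable is replaced with a graph, every vertex of that graph inherits the neighbors of the variable. A pattern is *linear* if its variables are replaced independently.

Shoudai et al. [16] introduced these patterns for cographs, the graphs with no induced four-vertex path $P_4$. They showed that matching is NP-complete when variables may be repeated. Their main theorem [16, Theorem 4] states that linear cograph pattern languages are polynomial time inductively inferable from positive data. It has two restrictions. A single induced $P_4$ in an example is excluded, and the proof assumes an infinite alphabet [16, Sect. 5]. They name graphs with few $P_4$'s as the next case to be studied.

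We remove both restrictions. Our main result, Theorem 5, states that **for every fixed $k\ge2$ and every nonempty alphabet, the languages of linear graph patterns of clique-width at most $k$ are polynomial time inductively inferable from positive data.** The theorem of [16] is the case of $k=2$ and an infinite alphabet. Over an infinite alphabet, our result also covers every hereditary class of bounded clique-width. This includes the $(q,q-4)$-graphs of Babel and Olariu [2], and so settles the case proposed in [16].

The main obstacle is matching. Outside cographs, the decomposition of a graph contains prime graphs. Matching a pattern then requires an isomorphism of prime graphs that sends each vertex into a prescribed list. Firstly, we show that no learner can avoid this *list isomorphism problem*. Secondly, we solve the problem in polynomial time for bounded rank-width, and hence for bounded clique-width. Thirdly, we solve the minimal language (MINL) problem. Together these results give the main theorem and a criterion for learnability on other graph classes.

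Polynomial time inference has also been studied for ordered term trees [17], two-terminal series parallel graph patterns [18], and interval graph patterns [20]. The recent distributional learner of [15] works in a different model, with hyperedge variables and fixed interfaces. We know of no earlier extension of [16] to larger clique-width.

List isomorphism is NP-complete in general, as shown by Lubiw [12]. Klavík, Knop and Zeman [11] solved it in polynomial time for several classes, including graphs of bounded treewidth, and left bounded rank-width open. Ordinary isomorphism for bounded rank-width was solved by Grohe and Schweitzer [8], and in $n^{O(k)}$ time by Grohe and Neuen [7]. Kalampakas [10] recently lowered the Weisfeiler–Leman dimension bound of [7]. These results concern isomorphism without lists, and lists can change the complexity: on cubic graphs isomorphism is in P, while list isomorphism is NP-complete [11].

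Our list isomorphism algorithm draws on several earlier ideas. Describing a cut by row and column bases comes from the split pairs of [7]. Viewing sets of low rank as closed sets of an auxiliary digraph comes from Bojańczyk et al. [3], and Lemma 5 is a variant of their structural description of such sets. The first half of the proof of Lemma 4 is the argument of Oum and Seymour [13]. Dynamic programming with bipartite matchings is used for list isomorphism in [11]. Our contribution to this problem is a decomposition that stays inside an isomorphism-invariant family of polynomially many sets, and whose steps can all be checked in the presence of lists.

Section 2 fixes the notation. Section 3 states the results and proves that list isomorphism is necessary. Section 4 treats list isomorphism and membership, and Sect. 5 treats the MINL problem. Section 6 lists the remaining questions.

## 2. Preliminaries

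Graphs are finite, simple, undirected and nonempty. Graph classes and languages are closed under isomorphism. A class is *hereditary* if it is closed under induced subgraphs. The alphabet $\Sigma$ is nonempty, and finite or countably infinite. The names of the variables play no role in a linear pattern, so we mark all variables by one symbol $\ast\notin\Sigma$.

**Definition 1** (Linear graph pattern): A *linear graph pattern*, or *pattern*, is a graph with vertex labels in $\Sigma\cup\{\ast\}$. Vertices labeled $\ast$ are *variables*, and the others are *constants*. A *$\Sigma$-graph* is a pattern without variables.

We write $|p|$ for the number of vertices of $p$, and $p\cong q$ if there is a label-preserving isomorphism. A one-vertex pattern is denoted by its label.

Let $Q$ be a graph on $\{1,\dots,m\}$. The pattern $Q\langle p_1,\dots,p_m\rangle$ consists of disjoint copies of $p_1,\dots,p_m$, together with all edges between $p_i$ and $p_j$ for each edge $ij$ of $Q$. For edgeless $Q$ we write $p_1+\dots+p_m$, and for complete $Q$ we write $p_1\times\dots\times p_m$. A graph class is *closed under substitution* if it contains $Q\langle G_1,\dots,G_m\rangle$ whenever it contains $Q,G_1,\dots,G_m$.

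For a variable $v$ of $q$, the pattern $q[v/r]$ is obtained by deleting $v$, adding a copy of $r$, and joining all of its vertices to the former neighbors of $v$. We write $p\preceq q$ if $p$ can be obtained, up to isomorphism, by replacing the variables of $q$ with patterns. Equivalently, there is a surjection $f:V(p)\to V(q)$, called a *projection*, with two properties:

1. If $f(u)\ne f(v)$, then $uv\in E(p)$ if and only if $f(u)f(v)\in E(q)$.
2. The preimage of each constant of $q$ is a single vertex with the same label.

The relation $\preceq$ is transitive. If $p\preceq q$, then, ignoring labels, $q$ is isomorphic to an induced subgraph of $p$. A pattern $q$ *covers* a set $S$ if $G\preceq q$ for all $G\in S$.

**Definition 2** (Pattern language): Let $\mathcal C$ be a hereditary class. A pattern is *over* $\mathcal C$ if its unlabeled graph is in $\mathcal C$. The *language* $L(q)$ is the set of $\Sigma$-graphs $G$ over $\mathcal C$ with $G\preceq q$. We put
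$$\mathcal L(\mathcal C,\Sigma)=\{L(q)\mid q\text{ is a pattern over }\mathcal C\}.$$

When $\mathcal C$ is the class of cographs, these are exactly the linear cograph pattern languages of [16].

A *module* is a nonempty vertex set $W$ such that each vertex outside $W$ is adjacent to all or none of $W$. A graph is *prime* if it has at least four vertices and its only modules are the singletons and the whole vertex set. For example, paths with at least four vertices are prime.

**Proposition 1** ([6], [9]): Every pattern $p$ with $|p|\ge2$ has a decomposition $Q\langle p_1,\dots,p_m\rangle$, $m\ge2$, of exactly one of the following kinds:

1. $Q$ is edgeless and every $p_i$ is connected.
2. $Q$ is complete and the complement of every $p_i$ is connected.
3. $Q$ is prime.

The partition into $p_1,\dots,p_m$ is unique, and $Q$ is called the *quotient* of $p$. Decomposing recursively gives the *modular decomposition tree*, which has fewer than $2|p|$ nodes and is computable in polynomial time. Each module of $p$ is a node of this tree, or a union of at least two children of a node whose quotient is edgeless or complete.

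Every quotient in the tree is isomorphic to an induced subgraph of $p$. Case 2 of the next lemma is the matching rule of [16].

**Lemma 1:** Let $p=P\langle p_1,\dots,p_l\rangle$ and $q=Q\langle q_1,\dots,q_m\rangle$ be decompositions as in Proposition 1. Then $p\preceq q$ if and only if there is an injection $\gamma:\{1,\dots,m\}\to\{1,\dots,l\}$ with $p_{\gamma(i)}\preceq q_i$ for all $i$, such that one of the following holds:

1. $Q$ is prime and $\gamma$ is an isomorphism from $Q$ to $P$.
2. $P$ and $Q$ are both edgeless or both complete, and either $l=m$ or some $q_i$ is $\ast$.

*Proof.* By definition, $p\preceq q$ if and only if $p\cong Q\langle r_1,\dots,r_m\rangle$ for some $r_i\preceq q_i$. If $Q$ is prime, the uniqueness in Proposition 1 gives the statement.

Let $Q$ be edgeless. Each $r_i$ is then a nonempty union of components of $p$. If $q_i\ne\ast$, then $r_i$ is connected, since it is a constant or arises by substitution into a connected graph with at least two vertices. Choosing one component from each $r_i$ gives $\gamma$. Conversely, given $\gamma$, assign the unused components of $p$, if any, to one $q_i$ equal to $\ast$. For complete $Q$, take complements. □

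The *clique-width* of a graph is the least number of colors needed to build it from single colored vertices by three operations: disjoint union, adding all edges between two different color classes, and changing one color into another. Let $\mathcal{CW}_k$ be the class of graphs of clique-width at most $k$.

Let $M=M_G$ be the adjacency matrix of $G$ over $\mathrm{GF}(2)$, and let $M[X,Y]$ be its submatrix with rows $X$ and columns $Y$. Write $\bar X=V(G)\setminus X$ and $\rho(X)=\operatorname{rank}M[X,\bar X]$. The *rank-width* of $G$ is at most $k$ if there is a rooted binary tree with leaf set $V(G)$ such that $\rho(W)\le k$ for the set $W$ of leaves below each node.

**Proposition 2** ([5], [13]):

1. For $k\ge2$, the class $\mathcal{CW}_k$ is hereditary and closed under substitution. The class $\mathcal{CW}_2$ consists of the cographs, and $\mathcal{CW}_3$ contains all paths.
2. The rank-width of a graph is at most its clique-width.
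3. $\rho(X)=\rho(\bar X)$, and $\rho(X\cap Y)+\rho(X\cup Y)\le\rho(X)+\rho(Y)$.

Applying item 3 to $X$ and $\bar Y$ gives
$$\rho(X\setminus Y)+\rho(Y\setminus X)\le\rho(X)+\rho(Y).\tag{1}$$

## 3. Inductive Inference of Linear Graph Pattern Languages

Throughout, $\mathcal C$ is a hereditary class. Inputs are promised to be over $\mathcal C$, and none of our algorithms has to recognize $\mathcal C$.

We use the learning model of Angluin [1] and Shinohara [14]. A *presentation* of a language is a sequence $G_1,G_2,\dots$ that lists exactly its members, with repetitions allowed. After reading $G_1,\dots,G_i$, a learner outputs a pattern $h_i$. It is *consistent* if $G_1,\dots,G_i\in L(h_i)$ always holds. It is *conservative* if $h_{i+1}=h_i$ whenever $G_{i+1}\in L(h_i)$.

A class of languages is *polynomial time inductively inferable from positive data* if it has a consistent and conservative learner with two further properties. The learner computes $h_i$ in time polynomial in the total length of $G_1,\dots,G_i$. On every presentation of a language in the class, its outputs are eventually equal to one pattern for that language.

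We consider three problems.

**Membership Problem for $\mathcal L(\mathcal C,\Sigma)$**
**Instance:** A pattern $q$ and a $\Sigma$-graph $G$, both over $\mathcal C$.
**Question:** Is $G\in L(q)$?

**MINL Problem for $\mathcal L(\mathcal C,\Sigma)$**
**Instance:** A finite nonempty set $S$ of $\Sigma$-graphs over $\mathcal C$.
**Task:** Find a pattern $q$ over $\mathcal C$ such that $L(q)$ is inclusion-minimal among the members of $\mathcal L(\mathcal C,\Sigma)$ that contain $S$.

**List Isomorphism Problem, ListIso$(\mathcal C)$**
**Instance:** Graphs $G,H\in\mathcal C$ and a list $\Lambda(u)\subseteq V(H)$ for each $u\in V(G)$.
**Question:** Is there an isomorphism $\phi:G\to H$ with $\phi(u)\in\Lambda(u)$ for all $u$?

The following lemma is the criterion of [1], [14] in our setting.

**Lemma 2:** If the membership and MINL problems for $\mathcal L(\mathcal C,\Sigma)$ are solvable in polynomial time, then $\mathcal L(\mathcal C,\Sigma)$ is polynomial time inductively inferable from positive data.

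*Proof.* At the first example, and whenever a new example lies outside the current language, solve the MINL problem for all examples seen. Otherwise keep the current pattern.

Every output has at most $|G_1|$ vertices and uses only $\ast$ and labels of $G_1$. There are finitely many such patterns up to isomorphism, and an abandoned one never returns. Hence the outputs converge to some $h$, and $L(h)$ contains the target language $L$. Since $L(h)$ is minimal among the languages containing some subset of $L$, we have $L(h)=L$. □

We first show that list isomorphism cannot be avoided. For string patterns, it is already known that consistency can force a learner to solve a hard problem [19].

**Theorem 1:** Let $\mathcal C$ be hereditary and closed under substitution, and let $\Sigma$ be arbitrary. If $\mathcal L(\mathcal C,\Sigma)$ is polynomial time inductively inferable from positive data, then ListIso$(\mathcal C)$ is solvable in polynomial time.

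*Proof.* It suffices to treat prime graphs. Indeed, for all pairs of nodes of the two modular decomposition trees, we can decide from the leaves upward whether they admit an isomorphism respecting the lists. Pairs involving a leaf are immediate. By Proposition 1, a pair of internal nodes gives a list isomorphism instance on the two quotients, whose lists are the answers for the children. Quotients of different kinds are not isomorphic. Edgeless and complete quotients need only a bipartite perfect matching.

So let $G,H\in\mathcal C$ be prime graphs on $\{1,\dots,n\}$. Since $G$ has an edge and a non-edge, $\mathcal C$ contains all cographs. Fix $a\in\Sigma$, and let $K_j$ be the complete graph on $j$ vertices, all labeled $a$. Define
$$g=G\langle K_3+\ast,\;K_4+\ast,\;\dots,\;K_{n+2}+\ast\rangle,$$
$$F=H\langle F_1,\dots,F_n\rangle,\qquad F_v=K_1+\sum_{u:\,v\in\Lambda(u)}K_{u+2}.$$
Both are over $\mathcal C$. We have $F_v\preceq K_{u+2}+\ast$ exactly when $v\in\Lambda(u)$. By Lemma 1, $F\in L(g)$ if and only if the list isomorphism instance has a solution.

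For $j=1,2$, let $G_j\in L(g)$ be obtained by replacing every variable of $g$ with $K_j$.

*Claim 1.* If $h$ covers $\{G_1,G_2\}$, then $g\preceq h$.

*Proof of Claim 1.* This is clear for $h=\ast$. Otherwise Lemma 1 lets us write $h\cong G\langle r_1,\dots,r_n\rangle$, where
$$K_{u+2}+K_1\preceq r_u\quad\text{and}\quad K_{\gamma(u)+2}+K_2\preceq r_u$$
for all $u$ and some permutation $\gamma$. Suppose that $r_u\ne\ast$. The first relation and Lemma 1 give $r_u=s+t$ with $K_{u+2}\preceq s$ and $t\in\{a,\ast\}$. The graph in the second relation has no isolated vertex, so $t=\ast$. Thus $K_{u+2}+\ast\preceq r_u$ for every $u$, and $g\preceq h$. (*End of Proof of Claim 1*)

Let $h$ be the learner's output on $G_1,G_2$. By consistency and Claim 1, $L(g)\subseteq L(h)$. Being conservative, the learner keeps $h$ forever on any presentation of $L(g)$ that starts with $G_1,G_2$. Therefore $L(h)=L(g)$.

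Now supply $F$ as the third example. This is a legal input, because $G_1,G_2,F$ starts a presentation of $L(\ast)$. The learner keeps $h$ if and only if $F\in L(g)$. This decides the instance in polynomial time. □

The next two theorems are proved in Sect. 4.

**Theorem 2:** For $k\ge1$, list isomorphism on $n$-vertex graphs of rank-width at most $k$ is solvable in $n^{O(k)}$ time. No decomposition is required as input.

**Theorem 3:** If ListIso$(\mathcal C)$ is solvable in polynomial time, then so is the membership problem for $\mathcal L(\mathcal C,\Sigma)$.

**Definition 3** (Admissible pair): A pair $(\mathcal C,\Sigma)$, with $\mathcal C$ hereditary, is *admissible* if at least one of the following holds:

- (a) $\Sigma$ is infinite.
- (b) $\mathcal C$ is closed under substitution and contains arbitrarily large prime graphs.
- (c) $\mathcal C$ is the class of cographs.

The next theorem is proved in Sect. 5.

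**Theorem 4:** If $(\mathcal C,\Sigma)$ is admissible and ListIso$(\mathcal C)$ is solvable in polynomial time, then so is the MINL problem for $\mathcal L(\mathcal C,\Sigma)$.

These results combine into the main theorem.

**Theorem 5:**

1. For every fixed $k\ge2$ and every nonempty alphabet $\Sigma$, the class $\mathcal L(\mathcal{CW}_k,\Sigma)$ is polynomial time inductively inferable from positive data. The update time is $\ell^{O(k)}$ on examples of total length $\ell$.
2. Let $(\mathcal C,\Sigma)$ be admissible. If ListIso$(\mathcal C)$ is solvable in polynomial time, then $\mathcal L(\mathcal C,\Sigma)$ is polynomial time inductively inferable from positive data. If $\mathcal C$ is closed under substitution, the converse also holds.

*Proof.* Item 2 follows from Lemma 2 and Theorems 1, 3 and 4. By Proposition 2, $(\mathcal{CW}_k,\Sigma)$ satisfies (c) for $k=2$ and (b) for $k\ge3$, and its graphs have rank-width at most $k$. The algorithms for Theorems 3 and 4 take polynomial time, independent of $k$, apart from calls to list isomorphism on graphs with at most $\ell$ vertices. Theorem 2 now gives item 1. □

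**Corollary 1:**

1. If $\Sigma$ is infinite, then $\mathcal L(\mathcal C,\Sigma)$ is polynomial time inductively inferable from positive data for every hereditary class $\mathcal C$ of bounded clique-width. This includes the $P_4$-sparse graphs, the $P_4$-tidy graphs, and the $(q,q-4)$-graphs for fixed $q$. The same holds for planar, interval and circle graphs.
2. For permutation graphs, the same holds over every alphabet.
3. For perfect graphs and for all graphs, it holds over no alphabet, unless $\mathrm P=\mathrm{NP}$.

*Proof.* The three classes with few $P_4$'s have bounded clique-width [4]. By [11], list isomorphism is solvable in polynomial time for planar, interval, circle and permutation graphs, and is NP-complete for bipartite graphs. Permutation graphs are closed under substitution and include all paths, so they satisfy (b). The classes in item 3 are hereditary, are closed under substitution, and contain the bipartite graphs. Apply Theorems 1, 2 and 5. □

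## 4. Polynomial Time Algorithm for the Membership Problem

### 4.1 Polynomial Time List Isomorphism Algorithm for Bounded Rank-Width

Fix $k\ge1$ and put $R=3k+1$. The following definitions apply to any graph, with vertex set $V$ of size $n$ and adjacency matrix $M$. A set $X\subseteq V$ is *thin* if $X\neq\emptyset$ and $\rho(X)\le R$.

**Definition 4** (Frame): A *frame* is a pair $\alpha=(A,B)$ of vertex sequences of a common length $r\le R$ such that $M[A,B]$ is invertible. We allow $r=0$. Put
$$N_\alpha=M[V,B]\;M[A,B]^{-1}\;M[A,V],\tag{2}$$
with $N_\alpha=0$ if $r=0$. The digraph $D_\alpha$ on $V$ has an arc $u\to v$ if and only if $u\ne v$ and $M(u,v)\ne N_\alpha(u,v)$.

A set is *$\alpha$-closed* if no arc of $D_\alpha$ leaves it. The least $\alpha$-closed set containing $U$ is denoted by $\mathrm{cl}_\alpha(U)$. We call $\alpha$ a *frame of $X$* if $A\subseteq X$, $B\subseteq\bar X$ and $r=\rho(X)$. Every thin set has a frame, which can be found by Gaussian elimination.

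**Lemma 3:**

1. Every $\alpha$-closed set $X$ satisfies $\rho(X)\le R$.
2. If $\alpha=(A,B)$ is a frame of $X$, then $X$ is $\alpha$-closed. Moreover, two vertices of $X$ with the same neighbors in $B$ have the same neighbors in $\bar X$.

*Proof.* A set $X$ is $\alpha$-closed exactly when $M[X,\bar X]=N_\alpha[X,\bar X]$. Since $N_\alpha$ has rank at most $R$, item 1 follows.

In item 2, the columns indexed by $B$ form a basis of the column space of $M[X,\bar X]$. Thus $M[X,\bar X]=M[X,B]\,J$ for some matrix $J$, which proves the statement about neighbors. Restricting to the rows $A$ gives $J=M[A,B]^{-1}M[A,\bar X]$. Hence $M[X,\bar X]=N_\alpha[X,\bar X]$. □

There may be exponentially many thin sets. We single out polynomially many of them.

**Definition 5** (Blocks and halves): A *block* is a thin set of one of the following forms:

- the set $V$;
- a strongly connected component of some $D_\alpha$;
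- a set $\mathrm{cl}_\alpha(U)$ with $|U|\le3R+1$.

For a block $C$, frames $\alpha,\beta$, and a vertex $v$, let $Z$ be the least subset of $V$ such that:

- (Z1) $v\in Z$, and $Z$ is $\alpha$-closed.
- (Z2) If $u\in C$ has an arc of $D_\beta$ to a vertex of $Z\cup\bar C$, then $u\in Z$.

If $Z\subsetneq C$, we call $\{Z,C\setminus Z\}$ a *bisection* of $C$ and its two members *halves*. The family of all blocks and halves of a graph $G$ is denoted by $\mathcal F(G)$.

The set $Z$ exists and is computed by adding forced vertices until none remains. Condition (Z2) says that $C\setminus Z$ is $\beta$-closed, so halves are thin by Lemma 3.

Each member of $\mathcal F(G)$ is specified by $O(k)$ vertices. Hence $\mathcal F(G)$ and all bisections can be listed in $n^{O(k)}$ time. The definitions use only adjacency, so every isomorphism from $G$ to $H$ maps $\mathcal F(G)$ onto $\mathcal F(H)$.

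**Lemma 4:** If $G$ has rank-width at most $k$, then every block $C$ with $|C|\ge2$ has a bisection.

*Proof.* We first partition $C$ into two thin sets $X$ and $Y$. If $\rho(C)<R$, let $X$ be a single vertex and $Y$ the rest. Moving one vertex changes $\rho$ by at most one, so both sets are thin.

Suppose that $\rho(C)=R$, and let $(A,B)$ be a frame of $C$. Then $B$ consists of $3k+1$ distinct vertices. In a tree witnessing rank-width at most $k$, take a lowest node whose leaf set $W$ contains more than $k$ vertices of $B$. It is not a leaf, and each of its two children contains at most $k$ of them. Therefore both $B\cap W$ and $B\setminus W$ have more than $k$ elements. The columns of $M[C,B]$ are independent, so
$$\rho(C\cup W)\ge\operatorname{rank}M[C,B\setminus W]>k\ge\rho(W).$$
Proposition 2 now gives $\rho(C\cap W)<\rho(C)$. The same argument with $\bar W$ gives $\rho(C\setminus W)<\rho(C)$. In particular, neither set equals $C$. Thus $X=C\cap W$ and $Y=C\setminus W$ are nonempty and thin.

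In either case, choose a frame $\alpha$ of $X$, a frame $\beta$ of $Y$, and $v\in X$. By Lemma 3, $X$ satisfies (Z1) and (Z2). The least such set $Z$ therefore satisfies $Z\subseteq X\subsetneq C$. □

Let $\alpha$ be a frame of $X$. Since $X$ is $\alpha$-closed, it is a union of strongly connected components of $D_\alpha$. Such a component is an *$\alpha$-source of $X$* if it receives no arc from the rest of $X$.

**Lemma 5:** Let $X$ be a thin set with frame $\alpha=(A,B)$. In polynomial time, $X$ can be partitioned into blocks $X_0,X_1,\dots,X_m$, $m\ge0$, such that $A\subseteq X_0$ and $X_1,\dots,X_m$ are $\alpha$-sources of $X$.

*Proof.* Let $T$ be the union of the $\alpha$-sources of $X$. The matrix $\Delta=N_\alpha+N_\alpha^{\mathsf T}$ has rank at most $2R$. Since $M$ is symmetric, for $u\ne v$ we have $\Delta(u,v)=1$ if and only if exactly one of $u\to v$ and $v\to u$ is an arc. Choose $U\subseteq T$ with $|U|\le2R$ whose rows span the row space of $\Delta[T,V]$.

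We show that $X\setminus T\subseteq\mathrm{cl}_\alpha(U)$. Every vertex of $X$ is reachable from $T$ inside $X$. It therefore suffices to consider $v\in X\setminus T$ with an arc $u\to v$ from some $u\in T$. No arc goes from $v$ to $T$, so $\Delta(u,v)=1$. By the choice of $U$, we have $\Delta(u',v)=1$ for some $u'\in U$. As $v\to u'$ is not an arc, $u'\to v$ is an arc, as required.

Next, let $Y$ and $Y'$ be distinct sources. Both $X\setminus Y$ and $X\setminus Y'$ are $\alpha$-closed. By (1) and Lemma 3,
$$\rho(Y)+\rho(Y')\le\rho(X\setminus Y')+\rho(X\setminus Y)\le2R.$$
So at most one source is not thin. Choose a vertex $w$ in a source with the largest value of $\rho$, and put
$$X_0=\mathrm{cl}_\alpha(U\cup A\cup\{w\}).$$
This is a nonempty $\alpha$-closed subset of $X$ generated by at most $3R+1$ vertices, and hence a block. It contains $A$ and $X\setminus T$. The rest of $X$ is a union of thin sources, each of which is a block. □

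Now let $(G,H,\Lambda)$ be an instance in which $G$ has rank-width at most $k$. We may assume that both graphs have $n$ vertices. A *solution* is an isomorphism from $G$ to $H$ that respects the lists.

We build a rooted tree $\mathcal T$ whose nodes carry members of $\mathcal F(G)$, and we fix a frame of the set at each node. The root is the *block node* $V(G)$.

- A block node with one vertex is a leaf.
- Any other block node has two *half nodes* as children, given by a bisection. One exists by Lemma 4, and it is found by enumeration.
- A half node has as children the block nodes $X_0,\dots,X_m$ given by Lemma 5 for its fixed frame.

The children of each internal node partition it, and every internal block node branches. Hence $\mathcal T$ has $O(n)$ nodes.

Let $X$ be a node with frame $(A,B)$. An *index* for $X$ is a pair $(X',B')$, where $X'\in\mathcal F(H)$ and $B'$ is a sequence of $|B|$ vertices of $H$. A map $\psi$ *fits* this index if it is a list-respecting isomorphism from $G[X]$ onto $H[X']$ and
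$$M_H[\psi(u),B']=M_G[u,B]\quad\text{for all }u\in X.$$
If $\phi$ is a solution, then $(\phi(X),\phi(B))$ is an index, and the restriction $\phi|_X$ fits it. The next lemma explains why one map per index is enough.

**Lemma 6:** Let $\phi$ be a solution, and let $\psi$ fit $(\phi(X),\phi(B))$. Then the map that equals $\psi$ on $X$ and $\phi$ on $\bar X$ is a solution.

*Proof.* The map is a list-respecting bijection, and it preserves adjacency and non-adjacency within $X$ and within $\bar X$. Let $u\in X$, and put $u'=\phi^{-1}(\psi(u))\in X$. Then
$$M_G[u',B]=M_H[\psi(u),\phi(B)]=M_G[u,B].$$
By Lemma 3, $u$ and $u'$ have the same neighbors in $\bar X$. For $w\in\bar X$, it follows that $M_H(\psi(u),\phi(w))=M_G(u',w)=M_G(u,w)$. □

Procedure 1 stores at most one map for each node and index. To *try* a map means to test whether it fits the current index, and to store it if it does and the entry is still empty.

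**Procedure 1** List-Iso$(G,H,\Lambda)$

1. Compute $\mathcal T$ and $\mathcal F(H)$.
2. Process the nodes from the leaves upward. For a node $X$ with frame $(A,B)$, and for each index $(X',B')$, do the following.
   - **Leaf.** Try every map from $X$ to $V(H)$.
   - **Internal block node.** Try every union of a map stored at one child and a map stored at the other.
   - **Half node with children $X_0,\dots,X_m$.** For each map $\psi_0$ stored at $X_0$, put $A'=\psi_0(A)$ and $\alpha'=(A',B')$, and perform these steps.
     - (i) Check that $\alpha'$ is a frame of $X'$, that $\psi_0(X_0)\subseteq X'$, and that $X'\setminus\psi_0(X_0)$ is the union of exactly $m$ distinct $\alpha'$-sources $X'_1,\dots,X'_m$ of $X'$. If not, skip $\psi_0$.
     - (ii) Form a bipartite graph on two copies of $\{1,\dots,m\}$. Join $i$ to $j$ if some map $\psi_{ij}$ stored at $X_i$ has image $X'_j$ and satisfies $M_H[\psi_{ij}(u),A']=M_G[u,A]$ and $M_H[\psi_{ij}(u),B']=M_G[u,B]$ for all $u\in X_i$. Keep one such map for each edge.
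     - (iii) If there is a perfect matching, compute one, and try the union of $\psi_0$ and the maps on its edges. For $m=0$, try $\psi_0$.
3. Answer "yes" if and only if a map is stored at the root.

**Lemma 7:** For every node $X$ with frame $\alpha=(A,B)$ and every solution $\phi$, Procedure 1 stores a map at $X$ for the index $(X',B')=(\phi(X),\phi(B))$.

*Proof.* We use induction from the leaves, where the statement is clear. Let $X$ be internal, and go through its children one at a time. For each child, the induction hypothesis applied to the current solution provides a stored map, and Lemma 6 lets us substitute that map into the solution. This changes neither the image of the child nor any value outside the child. In particular, $\phi(X)$ and $\phi(B)$ are unchanged. We may therefore assume that the restriction of $\phi$ to every child is stored at that child.

If $X$ is a block node, the procedure tries $\phi|_X$, which fits.

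Let $X$ be a half node, and consider $\psi_0=\phi|_{X_0}$. As $A\subseteq X_0$, we have $\alpha'=(\phi(A),\phi(B))$. Thus $\alpha'$ is a frame of $X'$, and $\phi$ is an isomorphism from $D_\alpha$ to $D_{\alpha'}$. The check in (i) succeeds, and the sets $X'_j$ are $\phi(X_1),\dots,\phi(X_m)$ in some order. The maps $\phi|_{X_i}$ show that the graph in (ii) has a perfect matching.

The procedure may select a different perfect matching. Let $\psi$ be the map that it tries. This is a list-respecting bijection from $X$ to $X'$, and
$$M_H[\psi(u),A']=M_G[u,A],\qquad M_H[\psi(u),B']=M_G[u,B]\tag{3}$$
for all $u\in X$. On $X_0$ this holds because $\psi=\phi$ there, and elsewhere it holds by (ii). Also, $M_H[A',B']=M_G[A,B]$. By (2), (3) and the symmetry of adjacency matrices,
$$N_{\alpha'}(\psi(u),\psi(v))=N_\alpha(u,v)\quad\text{for all }u,v\in X.$$

It remains to show that $\psi$ is an isomorphism. It is one on each child. Let $u$ and $v$ lie in different children, named so that $v\in X_i$ with $i\ge1$. Since $X_i$ is a source of $X$, there is no arc $u\to v$ in $D_\alpha$. Since $\psi(X_i)$ is a source of $X'$, there is no arc $\psi(u)\to\psi(v)$ in $D_{\alpha'}$. Hence
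$$M_H(\psi(u),\psi(v))=N_{\alpha'}(\psi(u),\psi(v))=N_\alpha(u,v)=M_G(u,v).$$
Together with (3), this shows that $\psi$ fits $(X',B')$. □

*Proof of Theorem 2.* Every map stored at the root has been tested and is a solution. Conversely, if a solution exists, Lemma 7 shows that a map is stored at the root. The tree and $\mathcal F(H)$ are computed in $n^{O(k)}$ time. Each of the $O(n)$ nodes has $n^{O(k)}$ indices. For each index, the procedure examines $n^{O(k)}$ stored maps or pairs of stored maps, and solves $n^{O(k)}$ bipartite matching problems on at most $2n$ vertices. The total time is $n^{O(k)}$. □

### 4.2 Polynomial Time Matching Algorithm for Linear Graph Patterns

We prove slightly more than Theorem 3, because the trial patterns in Sect. 5 need not be over $\mathcal C$.

**Lemma 8:** Let $p$ and $q$ be patterns all of whose prime induced subgraphs are in $\mathcal C$. Then $p\preceq q$ can be decided in polynomial time, using $O(|p||q|)$ calls to ListIso$(\mathcal C)$.

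*Proof.* Compute both modular decomposition trees. For each node $s$ of the tree of $q$, from the leaves upward, and each node $t$ of the tree of $p$, decide whether $t\preceq s$.

If $s=\ast$, the answer is yes. If $s$ is a constant, the answer is yes exactly when $t$ is the same constant. If $s$ is internal and $t$ is a leaf, the answer is no. Otherwise use Lemma 1. Its case 2 is a bipartite matching problem between the children of $s$ and those of $t$. Its case 1 is a list isomorphism problem on two prime quotients, both in $\mathcal C$. Here the list of a child $s'$ of $s$ consists of the children $t'$ of $t$ with $t'\preceq s'$. There are $O(|p||q|)$ pairs of nodes. □

Since $\mathcal C$ is hereditary, Lemma 8 implies Theorem 3.

## 5. Polynomial Time Algorithm for the MINL Problem

As in [16], we start with one variable and specialize the pattern for as long as it covers the sample. We add replacements by prime graphs. We also fix the order of work: we take a largest available replacement, and finish each new variable before starting the next. This order is used in the proof for cographs over finite alphabets.

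Fix $G_0\in S$ and put $n=|G_0|$. Let $\mathcal E$ consist of the following patterns:

- the constants whose labels occur in $G_0$;
- the patterns $Q\langle\ast,\dots,\ast\rangle$, where $Q$ is edgeless or complete with $2,\dots,n$ vertices;
- the patterns $Q\langle\ast,\dots,\ast\rangle$, where $Q$ is a prime quotient in the modular decomposition tree of $G_0$.

Up to isomorphism, $\mathcal E$ has fewer than $4n$ members.

**Algorithm 2** MINL$(S)$

1. Let the global pattern $h$ consist of a single variable $v$.
2. Call Refine$(v)$ and output $h$.

**Procedure 3** Refine$(v)$

1. Among all $e\in\mathcal E$ such that $h[v/e]$ covers $S$, choose one with the most vertices. If there is none, return.
2. Set $h:=h[v/e]$.
3. Call Refine on the variables of the inserted copy of $e$, one after another.

The pattern $h$ always covers $S$. Ignoring labels, it is therefore isomorphic to an induced subgraph of $G_0$. In particular, it is over $\mathcal C$ and has at most $n$ vertices.

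**Lemma 9:** Algorithm 2 makes $O(n^2|S|)$ matching tests, and Lemma 8 applies to each of them.

*Proof.* A call that makes recursive calls makes at least two and increases $|h|$. Hence the recursion is finite. Its leaves correspond to the vertices of the output, so there are fewer than $2n$ calls. Each call makes at most $|\mathcal E||S|$ tests, on patterns with fewer than $2n$ vertices.

A prime induced subgraph of $h[v/e]$ either lies inside the module $V(e)$ or meets it in at most one vertex. Ignoring labels, it is thus isomorphic to an induced subgraph of $e$ or of $h$. Edgeless and complete graphs have no prime induced subgraphs. So in both cases it is isomorphic to an induced subgraph of $G_0$, and belongs to $\mathcal C$. □

Consider a call Refine$(v)$ that starts with the pattern $h$. Its *feasible set* is
$$\Phi=\{r\mid h[v/r]\text{ covers }S\}.$$
Its *result* is the pattern $q$ that occupies the place of $v$ when the call ends. Clearly $q\in\Phi$. Moreover, $\Phi$ is *upward closed*: if $r\in\Phi$ and $r\preceq r'$, then $r'\in\Phi$.

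If the call chooses $e=Q\langle\ast,\dots,\ast\rangle$, then $q=Q\langle q_1,\dots,q_m\rangle$, where $q_i$ is the result of the $i$-th recursive call. That call has the feasible set
$$\Phi_i=\{r\mid Q\langle q_1,\dots,q_{i-1},r,\ast,\dots,\ast\rangle\in\Phi\}.\tag{4}$$

For a constant $r$, put $\mathrm{top}(r)=r$. For a pattern $r$ with quotient $Q$, put $\mathrm{top}(r)=Q\langle\ast,\dots,\ast\rangle$.

**Lemma 10:** Consider a call with feasible set $\Phi$ and result $q$.

1. If $r\in\Phi$ and $r\ne\ast$, then $\mathrm{top}(r)\in\Phi\cap\mathcal E$.
2. If $p\in\Phi$ and $p\preceq q$, then $p\cong q$.

*Proof.* For item 1, $r\preceq\mathrm{top}(r)$ gives $\mathrm{top}(r)\in\Phi$. Take a projection from $G_0$ to $h[v/r]$. The preimage $W$ of $V(r)$ is a module of $G_0$, and $G_0[W]\preceq r$. Hence $|r|\le n$, and the constant labels of $r$ occur in $G_0$. If the quotient of $r$ is prime, then $G_0[W]$ has the same quotient by Lemma 1. In that case $W$ is a node of the tree of $G_0$ by Proposition 1. Thus $\mathrm{top}(r)\in\mathcal E$ in all cases.

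For item 2, use induction on the height of the call in the recursion. If $q=\ast$, item 1 gives $\Phi=\{\ast\}$. If $q$ is a constant, the statement is immediate. Otherwise write $p\cong Q\langle p_1,\dots,p_m\rangle$ with $p_i\preceq q_i$ for all $i$. Then
$$p\preceq Q\langle q_1,\dots,q_{i-1},p_i,\ast,\dots,\ast\rangle,$$
so $p_i\in\Phi_i$ by (4). By induction, $p_i\cong q_i$ for every $i$. □

We now pass from minimality under $\preceq$ to minimality of languages. Case (a) below is the unused-label argument of [16]. In case (b), a large prime graph takes the place of the unused label.

**Lemma 11:** Suppose that $(\mathcal C,\Sigma)$ satisfies (a) or (b) of Definition 3. For patterns $p$ and $q$ over $\mathcal C$, the inclusion $L(p)\subseteq L(q)$ implies $p\preceq q$.

*Proof.* In case (a), give all variables of $p$ a label $c\in\Sigma$ that does not occur in $q$. The resulting graph is in $L(p)$, so it has a projection to $q$. No vertex labeled $c$ is sent to a constant. The same map is therefore a projection from $p$ to $q$.

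In case (b), choose a prime graph $P\in\mathcal C$ with more than $|q|$ vertices, and label it arbitrarily from $\Sigma$. Replace every variable of $p$ with a copy of $P$. The resulting graph is in $L(p)$, so it has a projection $f$ to $q$.

In each copy of $P$, two vertices have the same image under $f$. The preimage of a vertex under $f$ is a module, and its intersection with the copy, if nonempty, is a module of that copy. As $P$ is prime, $f$ maps the whole copy to one vertex, which must be a variable. Contracting each copy back to a variable turns $f$ into a projection from $p$ to $q$. □

The conclusion of Lemma 11 fails for cographs over $\Sigma=\{a\}$. Put $K_2=a\times a$ and
$$r_1=a\times(K_2+\ast+\ast),\qquad r_2=a\times(K_2+K_2+a),$$
$$s_1=a\times(a+\ast),\qquad s_2=a\times\bigl((\ast\times\ast)+(\ast\times\ast)+\ast\bigr).$$
Every connected cograph over $\{a\}$ is $a$ or lies in $L(\ast\times\ast)$. This gives $L(r_1)\subseteq L(s_1)\cup L(s_2)$. Since $r_2\in L(s_1)\cap L(s_2)$, we obtain $L(r_1+r_2)\subseteq L(s_1+s_2)$. However, Lemma 1 shows that $r_1\not\preceq s_1$ and $r_1\not\preceq s_2$, and hence $r_1+r_2\not\preceq s_1+s_2$. For cographs we therefore analyze the output directly.

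**Lemma 12:** Let $\mathcal C$ be the class of cographs, and let $\Sigma$ be arbitrary. Consider a call with feasible set $\Phi$ and result $q$. If $p\in\Phi$ and $L(p)\subseteq L(q)$, then $p\cong q$.

*Proof.* All members of $\Phi$ are over $\mathcal C$, and $\mathcal E$ contains no prime graph. We again use induction on the height of the call. If $q=\ast$, then $\Phi=\{\ast\}$ by Lemma 10. If $q$ is a constant, then $L(p)\subseteq\{q\}$ forces $p\cong q$.

Otherwise the chosen $e$ is edgeless or complete, with $m\ge2$ vertices. We treat the edgeless case. The complete case is identical, with joins in place of disjoint unions and with connectivity taken in the complement.

By Lemma 10 and the choice of a largest $e$, no member of $\Phi$ has more than $m$ components. Hence every $q_i$ in $q=q_1+\dots+q_m$ is connected. Giving the variables of $p$ labels from $\Sigma$ produces a member of $L(q)$, so $p$ has at least $m$ components. Thus $p=p_1+\dots+p_m$ with every $p_j$ connected.

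*Claim 2.* For every $i$,
$$\bigl|\{j\mid L(p_j)\subseteq L(q_i)\}\bigr|\;\ge\;\bigl|\{j\mid L(q_j)\subseteq L(q_i)\}\bigr|.$$

*Proof of Claim 2.* For each $j$, choose a connected graph $F_j\in L(p_j)$, and choose it outside $L(q_i)$ whenever $L(p_j)\not\subseteq L(q_i)$. This is possible for the following reason. If $p_j\ne\ast$, all members of $L(p_j)$ are connected. If $p_j=\ast$ and $L(p_j)\not\subseteq L(q_i)$, then $q_i\ne\ast$. In that case, for any $a\in\Sigma$, the language $L(q_i)$ omits $a$ or $a\times a$.

Now $F_1+\dots+F_m\in L(p)\subseteq L(q)$. By Lemma 1, there is a permutation $\gamma$ with $F_{\gamma(j)}\in L(q_j)$ for all $j$. If $L(q_j)\subseteq L(q_i)$, then $F_{\gamma(j)}\in L(q_i)$, and our choice implies $L(p_{\gamma(j)})\subseteq L(q_i)$. So $\gamma$ maps the set on the right injectively into the set on the left. (*End of Proof of Claim 2*)

We now match the components for $i=1,\dots,m$ in turn. Suppose that, after renumbering the components of $p$, we have $p_j\cong q_j$ for all $j<i$. These indices contribute equally to the two sides of Claim 2, and $j=i$ contributes to the right side. Hence $L(p_j)\subseteq L(q_i)$ for some $j\ge i$. Renumber so that $j=i$. Then
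$$p\preceq q_1+\dots+q_{i-1}+p_i+\ast+\dots+\ast,$$
where the right side has $m$ terms. Upward closure and (4) give $p_i\in\Phi_i$. The induction hypothesis for the $i$-th recursive call yields $p_i\cong q_i$. After step $m$, we have $p\cong q$. □

*Proof of Theorem 4.* By Lemmas 8 and 9, Algorithm 2 runs in polynomial time. Its output $q$ is over $\mathcal C$ and covers $S$. Let $p$ be a pattern over $\mathcal C$ with $S\subseteq L(p)\subseteq L(q)$. Then $p$ lies in the feasible set of the first call. In cases (a) and (b), Lemmas 11 and 10 give $p\cong q$. In case (c), Lemma 12 gives the same conclusion. Hence $L(q)$ is minimal. □

## 6. Conclusion and Future Work

We extended the polynomial time learnability of linear cograph patterns to every fixed bound on clique-width and to every nonempty alphabet. The central step was an $n^{O(k)}$ time algorithm for list isomorphism on graphs of rank-width at most $k$. We also showed that, for admissible pairs whose class is closed under substitution, the complexity of list isomorphism determines whether polynomial time learning is possible.

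Two questions remain. The exponent of our update time grows with $k$, and we do not know whether list isomorphism is fixed-parameter tractable in the rank-width. Also, over finite alphabets our MINL proof does not cover classes that are not closed under substitution, or classes other than the cographs that contain only finitely many prime graphs. Over infinite alphabets, Theorem 5 applies to both kinds of classes.
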